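\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Proof}{\noindent{\bf Proof.}\ }
\newcommand{\qed}{~~\rule{1mm}{2mm}\par\medskip}

\title{Space dependent memory can halve the time of approximate controllability of the wave equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a bounded region be controlled from an open part $\Gamma$ of its boundary, and let $L$ be the largest distance of its points from $\Gamma$. The deformation and velocity of the wave equation cannot be approximately controlled together before the time $2L$. We prove that, in dimension at least two, a Baire generic smooth memory kernel $K(x,t)$ lowers this time to $L$, the least value allowed by the speed of propagation. For such kernels we find the closure of the reachable set, memory state included, for every $\Gamma$ and every time. We also prove that any given time $T>L$ is achieved, for deformation and velocity, by finitely many small inclusions with an explicit completely monotone kernel. The time $2L$ cannot be lowered in this way in dimension one, nor for exact controllability.
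\end{abstract}

\section{Introduction}

Let $\Omega\subseteq\R^d$ be a bounded connected open set with $C^2$ boundary, and let $\Gamma\neq\emptyset$ be relatively open in $\partial\Omega$. We study the control system
\begin{equation}\label{eq:sys}
\left\{\begin{array}{l}
\displaystyle w''=\Delta w+a(x)w'+b(x)w+\int_0^tK(x,t-s)w(x,s)\dd s\,,\\[3mm]
w(0)=w'(0)=0\,,\qquad w=f\ {\rm on}\ \Gamma\,,\quad w=0\ {\rm on}\ \partial\Omega\setminus\Gamma\,,
\end{array}\right.
\end{equation}
with real coefficients and controls $f\in L^2(0,T;L^2(\Gamma))$. This is the form taken, after the MacCamy trick, by the equation
\begin{equation}\label{eq:GP}
w'=2\alpha w+\int_0^tN(x,t-s)\Delta w(x,s)\dd s\,,\qquad N(x,0)=1\,.
\end{equation}

Let $\rho(x)$ be the infimum of the lengths of the curves in $\Omega\cup\Gamma$ which join $x$ to $\Gamma$, and put
\[
L=\sup_\Omega\rho\,,\qquad \Omega_T=\{x\in\Omega:\ \rho(x)<T\}\,.
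\]
For the wave equation, the deformations $w(T)$ are dense in $L^2(\Omega)$ when $T>L$. The pairs $(w(T),w'(T))$ need twice as long: they are dense in $L^2(\Omega)\times H^{-1}(\Omega)$ if $T>2L$, and not if $T<2L$ (see~\cite{LL}).

Research on systems with memory has aimed at showing that they inherit the control properties of the wave equation, control time included. The factor two appears in this way in Pandolfi's paper~\cite{P14}, which is our starting point. There the kernel does not depend on $x$, and exact controllability of the wave equation at time $2T$ gives exact controllability of \emph{the component $w$ alone} at any time larger than $T$.

We prove that a body whose memory depends on $x$ can do strictly better than the wave equation. For approximate controllability the factor two generically disappears, and the whole state is controlled in the time that the wave equation needs for the deformation alone.

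The state includes the force that the past exerts after the time $T$. So we fix a horizon $S>0$ and define
\[
\Phi(x,s)=\int_0^TK(x,T+s-r)w(x,r)\dd r\,,\qquad 0<s<S\,.
\]
The reachable set $R_S(T)$ is the set of the triples $(w(T),w'(T),\Phi)$. It is a subspace of
\[
X_S=L^2(\Omega)\times H^{-1}(\Omega)\times L^2(\Omega\times(0,S))\,.
\]
We denote by $X_S(T)$ the closure in $X_S$ of $L^2(\Omega_T)\times L^2(\Omega_T)\times L^2(\Omega_T\times(0,S))$, the functions being extended by zero. The coefficients $(a,b,K)$ vary in the Fr\'echet space
\[
\cC=C^\infty(\R^d)\times C^\infty(\R^d)\times C^\infty(\R^{d+1})\,.
\]

\begin{Theorem}\label{teo:main}
Let $d\geq2$. There exists a dense $G_\delta$ set $\cG\subseteq\cC$ such that, if $(a,b,K)\in\cG$, then
\[
{\rm cl}\,R_S(T)=X_S(T)\qquad\mbox{for all $\Omega$, $\Gamma$, $T>0$ and $S>0$.}
\]
In particular, $R_S(T)$ is dense in $X_S$ if and only if $T\geq L$.

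Moreover, if $a$ and $b$ are fixed polynomials (for example $a=b=0$), the kernels $K$ with $(a,b,K)\in\cG$ form a dense $G_\delta$ subset of $C^\infty(\R^{d+1})$.
\end{Theorem}

So, for a generic memory, the finite speed of propagation is the only obstruction to approximate controllability. No geometric condition is imposed on $\Gamma$, and the kernel can be arbitrarily small.

The second result shows that the gain of time occurs also for explicit kernels which are entire and completely monotone in $t$. Let
\begin{equation}\label{eq:prony}
h(t)=\sum_{n=1}^{+\infty}c_ne^{-\mu_nt}\,,\qquad c_n>0\,,\quad \sum c_n<+\infty\,,\quad 0<\mu_1<\mu_2<\cdots\,,\quad\sup\mu_n<+\infty\,.
\end{equation}

\begin{Theorem}\label{teo:incl}
Let $d\geq2$, $a=b=0$ and $T>L$. There exist points $x_1,\dots,x_m\in\Omega$ and a radius $r>0$, which depend only on $\Omega$, $\Gamma$ and $T$, with the following property. Let $q\geq0$ be continuous, positive at every $x_j$, and zero outside the balls $B(x_j,r)$. Let $K(x,t)=q(x)h(t)$ with $h$ as in~(\ref{eq:prony}). Then the pairs $(w(T),w'(T))$ are dense in $L^2(\Omega)\times H^{-1}(\Omega)$.
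\end{Theorem}

The mechanism is as follows. When $K=0$ and $T<2L$, controllability is prevented by waves which converge to a deep point of $\Omega$ and then leave it, without touching $\Gamma$ during $(0,T)$. A small region with memory records the passage of such a wave and radiates it later. If this signal does not reach $\Gamma$, we show that it is confined to a neighborhood of that region. For a suitable kernel, this forces the record to be zero. The argument has to go around the region, which requires $d\geq 2$. The proofs give no estimate of the cost of the controls.

Section~\ref{sec:wave} lists the facts on the wave equation that we use, and Section~\ref{sec:sol} describes the annihilator of the reachable set. Theorems~\ref{teo:main} and~\ref{teo:incl} are proved in Sections~\ref{sec:gen} and~\ref{sec:incl}. Section~\ref{sec:limits} shows that they extend neither to $d=1$ nor to exact controllability. The proof of a regularity lemma is in the appendix.

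\subsection{Comments on previous results}

For kernels independent of $x$, exact controllability is proved in~\cite{Kim} by an inverse inequality, in~\cite{P05,P14} by cosine operators, and in~\cite{P15} by moment methods. The last paper proves that the sharp time of exact controllability is that of the memoryless equation. Space dependent kernels are treated in~\cite{FYZ} by Carleman estimates, under geometric conditions and for the component $w$. Exact control to rest fails in general~\cite{IP}, and moving controls are used in~\cite{LZZ} to steer the memory term. We do not know of an earlier result in which memory brings the control time below that of the wave equation.

We borrow the following ideas. The passage from a hyperbolic to an elliptic equation by a Gaussian transform in time is due to Robbiano~\cite{Rob}, and we combine it with the interpolation inequalities of~\cite{LR}. The invariance of a space of invisible solutions under the generator is used in~\cite{BLR} and, for equations with memory, in~\cite{P14}. Unique continuation for solutions of equations with memory which start from rest is studied in~\cite{BDU}. Lemma~\ref{lem:causal} is an elementary statement of that kind, for which we claim no novelty.

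\section{The properties of the wave equation}\label{sec:wave}

We write $B_r=B(0,r)$ and $P_0=\partial_t^2-\Delta-a\partial_t-b$, and $\gamma_1$ is the exterior normal derivative. A function has \emph{finite energy} if it is continuous in time with values in $H^1$, and of class $C^1$ with values in $L^2$.

\begin{enumerate}
\item[(W1)] (See~\cite{Lions,LL}.) The wave equation with square integrable Dirichlet data has a solution with $(u,u')\in C([0,T];L^2(\Omega)\times H^{-1}(\Omega))$. If the Dirichlet data are zero, the initial data are in $H^1_0(\Omega)\times L^2(\Omega)$ and the source is in $L^1(0,T;L^2(\Omega))$, then $u$ has finite energy and $\gamma_1u\in L^2(\partial\Omega\times(0,T))$. These objects depend continuously on the data. Supports propagate with speed at most one, distances being measured inside the region.

\item[(W2)] (Observability from the whole boundary, see~\cite{KK,Zhang}.) Let $I$ be a compact interval of length larger than $4R$, and let $a$, $b$ be smooth. If $u$ has finite energy in $B_R\times I$, vanishes near $\partial B_R\times I$ and $P_0u\in L^2$, then
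\[
\sup_{t\in I}\left(\|u(t)\|_{H^1(B_R)}+\|u'(t)\|_{L^2(B_R)}\right)\leq C\|P_0u\|_{L^2(B_R\times I)}\,.
\]

\item[(W3)] (Holmgren's theorem, \cite[Theorem~8.6.5]{Hor}.) Let a distribution solve a homogeneous linear differential equation with analytic coefficients. If, near a point, it vanishes on one side of a smooth hypersurface which is noncharacteristic at that point, then it vanishes near the point.

\item[(W4)] (John's global form of (W3), see~\cite[Section~3]{LL}.) Let $u''=\Delta u$ in $O\times(t_1,t_2)$ and $u=0$ in $\omega\times(t_1,t_2)$, with $\omega\subseteq O$ open. Then $u=0$ where
\[
t_1+{\rm dist}_O(x,\omega)<t<t_2-{\rm dist}_O(x,\omega)\,.
\]
Here ${\rm dist}_O$ is the distance along curves in the open set $O$.
\end{enumerate}

\section{The solutions of System~(\ref{eq:sys})}\label{sec:sol}

Let $a$, $b$ be smooth and $K$ continuous. We regard the last three terms of~(\ref{eq:sys}) as a source and use Picard iteration, as in~\cite{P14}. This extends (W1), forward in time, to the equation with memory. The speed of propagation is unchanged because these terms are local in $x$ and causal in $t$.

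For functions which vanish for large negative times, $*$ denotes convolution in $t$. Kernels are always set equal to zero for $t<0$ in this operation. We put
\[
P\psi=P_0\psi-K*\psi\,,\qquad (K*\psi)(x,t)=\int_0^{+\infty}K(x,s)\psi(x,t-s)\dd s\,.
\]

\begin{Definition}
Let $O\subseteq\R^d$ be open. A \emph{solution in $O\times(0,T)$} is a function $\psi\in L^2(O\times(-\infty,T))$ which vanishes for large negative $t$ and satisfies $P\psi=0$ in $O\times(0,T)$ in the sense of distributions. No equation is imposed for $t\leq 0$.
\end{Definition}

Let us assign $\psi(0)\in H^1_0(\Omega)$, $\psi'(0)\in L^2(\Omega)$ and a past $\psi\in L^2(\Omega\times(-S,0))$, with $\psi=0$ for $t<-S$. These data determine a solution in $\Omega\times(0,T)$ which has finite energy and zero Dirichlet values for $0\leq t\leq T$. We multiply the equation for $w(T-t)$ by $\psi(t)$ and integrate by parts. The memory terms which involve only positive times cancel, and we get
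\begin{multline}\label{eq:dual}
\langle w(T),\psi'(0)-a\psi(0)\rangle+\langle w'(T),\psi(0)\rangle+\int_0^S\langle\Phi(s),\psi(-s)\rangle\dd s\\
=-\int_0^T\!\!\int_\Gamma f(T-t)\,\gamma_1\psi(t)\dd\Gamma\dd t\,.
\end{multline}
The computation is made for regular data and extended by continuity. Every continuous functional on $X_S$ has the form on the left side of~(\ref{eq:dual}). This proves the first statement below, and Green's formula gives the second.

\begin{Lemma}\label{lem:dual}
The functional defined by $\psi$ annihilates $R_S(T)$ if and only if $\gamma_1\psi=0$ on $\Gamma\times(0,T)$. In this case the extension of $\psi$ by zero is a solution in $O_\Gamma\times(0,T)$, where $O_\Gamma=\R^d\setminus(\partial\Omega\setminus\Gamma)$.
\end{Lemma}

The functionals of the pair $(w(T),w'(T))$ correspond to the solutions with zero past.

\section{The proof of controllability for a generic memory}\label{sec:gen}

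In this section $d\geq2$. Theorem~\ref{teo:main} will follow from this unique continuation result.

\begin{Theorem}\label{teo:UC}
There exists a $G_\delta$ set $\cG\subseteq\cC$, with the density properties stated in Theorem~\ref{teo:main}, such that the following holds when $(a,b,K)\in\cG$. Let $\omega\subseteq O\subseteq\R^d$ be open, and let $\psi$ be a solution in $O\times(0,T)$ which vanishes in $\omega\times(0,T)$. Then $\psi=0$ a.e. on
\[
\{(x,t):\ {\rm dist}_O(x,\omega)<T\,,\quad -\infty<t<T-{\rm dist}_O(x,\omega)\}\,.
\]
\end{Theorem}

In contrast with (W4), there is no lower bound on $t$.

\subsection{Polynomial coefficients}

Let $a$, $b$, $K$ be polynomials and write $K=\sum_{j=1}^{\nu}k_j(x)t^{j-1}/(j-1)!$. The equation $Pu=0$ implies the differential equation
\begin{equation}\label{eq:Q}
Qu:=\partial_t^{\nu}P_0u-\sum_{j=1}^{\nu}k_j(x)\partial_t^{\nu-j}u=0\,.
\end{equation}
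We need two consequences of this fact.

\begin{Lemma}\label{lem:causal}
Let $a$, $b$, $K$ be polynomials. Let $\psi$ be square integrable and satisfy $P\psi=0$ in $B(x_0,2r)\times(-\infty,\tau)$. Assume that $\psi$ vanishes for $t<0$ and also for $|x-x_0|<r$. Then $\psi=0$ on
\begin{equation}\label{eq:cone}
\{(x,t):\ |x-x_0|<2r\,,\quad t<\tau-(|x-x_0|-r)_+\}\,.
\end{equation}
\end{Lemma}

\Proof Let $x_0=0$, and suppose that a point $(\bar x,\bar t)$ of~(\ref{eq:cone}) belongs to ${\rm supp}\,\psi$. Then $r\leq|\bar x|<r'<2r$ for some $r'$. There is a smooth function $\varphi$ on $\R$ with
\[
\varphi'<-1\,,\qquad\varphi(r)<\tau\,,\qquad\varphi(|\bar x|)>\bar t\,,\qquad\varphi(r')<0\,.
\]
The part of ${\rm supp}\,\psi$ on which $t\leq\varphi(|x|)$ is nonempty. It lies in the compact set $r\leq|x|\leq r'$, $0\leq t\leq\varphi(r)$. Hence $t-\varphi(|x|)$ attains its minimum on ${\rm supp}\,\psi$. The principal symbol of $Q$, computed on the gradient of this function, is $1-\varphi'^2\neq0$. This contradicts (W3) at the minimum point.\qed

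We fix the annuli
\[
D=\{1<|x|<14\}\,,\qquad D'=\{2<|x|<13\}\,.
\]
They are connected, since $d\geq2$. A ball $B(y,1)$ with $3\leq|y|\leq11$ will be called \emph{admissible}. It is contained in $D'$.

\begin{Lemma}\label{lem:anal}
There exists $M_0>0$, which depends only on $d$, with the following property. Let $a$, $b$, $K$ be polynomials. Let $u\in C^\infty([t_1,t_2];H^2_{\rm loc}(D))$ solve $Qu=0$ and vanish on an admissible ball for all $t\in[t_1,t_2]$. Then $t\mapsto u(t)\in H^1(D')$ is real analytic on $(t_1+M_0,t_2-M_0)$.
\end{Lemma}

The proof is in the appendix. It is essential that $M_0$ does not depend on the polynomials. We put
\[
M=2M_0+120\,,\qquad t_*=M/2\,.
\]

\subsection{The first step: a small perturbation of the kernel reads the past}

\begin{Lemma}\label{lem:relay}
Let $a$, $b$, $K$ be polynomials, $s_0\leq0$ and $g\in L^2(B_1\times(s_0,s_0+1))$. There exists $k\in C_c^\infty(B_1\times(0,+\infty))$ such that the following holds for every real $\delta\neq0$. Let $\psi$ be a solution in $B_{14}\times(0,M)$ for the coefficients $(a,b,K+\delta k)$. Assume that $\psi$ vanishes on $B_1\times(-\infty,s_0)$, and on $\omega\times(0,M)$ for an admissible ball $\omega$. Then
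\[
\left|\iint\psi g\dd x\dd t\right|\leq\frac12\|\psi\|_{L^2}\,.
\]
\end{Lemma}

\Proof Throughout the proof, $P$ is the operator with the unperturbed kernel $K$.

\subparagraph{A solution with a jump.}
Let $x=(x^1,x')$ and define
\[
p_0(x,t)=\beta(x)\mathbf{1}_{\{t>3+x^1\}}\,,\qquad\beta(x)=\exp\Big(\frac12\int_0^{x^1}a(s,x')\dd s\Big)\,.
\]
The singular part of $P_0p_0$ is a Dirac mass on $t=3+x^1$ with coefficient $2\partial_1\beta-a\beta=0$. So $Pp_0$ is locally bounded, and it vanishes on $B_3\times(-\infty,0)$. Let $p_1$ be the finite energy solution of $Pp_1=-Pp_0$ in $B_3\times\R$ which vanishes on $\partial B_3$ and for $t<0$. Then $p=p_0+p_1$ satisfies
\[
Pp=0\ \mbox{ in }B_3\times\R\,,\qquad p=0\ \mbox{ for }t<0\,.
\]
For a.e. $x\in B_1$ the function $p_1(x,\cdot)$ is continuous, so that $p(x,\cdot)$ jumps at $3+x^1<4$. In particular, $p(x,\cdot)$ is not a.e. zero on $(0,4)$.

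\subparagraph{The choice of $k$.}
Let $\chi\in L^2(B_1\times(0,6))$ be orthogonal to $\kappa*p$ for all $\kappa\in C_c^\infty(B_1\times(0,+\infty))$. Then, for a.e. $x$, the convolution of $\chi(x,6-\cdot)$ with $p(x,\cdot)$ vanishes on $(0,6)$. By Titchmarsh's convolution theorem, the two factors vanish on initial intervals whose lengths add up to at least $6$. So $\chi=0$ for $t>4$.

Hence every function which vanishes for $t<4$ is a limit in $L^2(B_1\times(0,6))$ of functions $\kappa*p$. We extend $g$ by zero and choose $\kappa$ so that
\begin{equation}\label{eq:approx}
\int_{B_1}\int_0^6|(\kappa*p)(x,t)-g(x,s_0+6-t)|^2\dd t\dd x\leq\frac14\,.
\end{equation}
We define $k(x,t)=\kappa(x,t-t_*+s_0)$, and we claim that
\begin{equation}\label{eq:claim}
\int_{B_1}(\psi*k*p)(x,t_*+6)\dd x=0\,.
\end{equation}
The left side equals $\int_{B_1}\int_{s_0}^{s_0+6}\psi(x,s)(\kappa*p)(x,s_0+6-s)\dd s\dd x$. So the lemma follows from~(\ref{eq:approx}) and~(\ref{eq:claim}).

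\subparagraph{The perturbation does not radiate.}
It is enough to prove~(\ref{eq:claim}) for the convolutions of $\psi$ with time mollifiers supported in $(0,1)$. So we may assume that $\psi$ is smooth in $t$ with values in $L^2$. It still vanishes on $B_1\times(-\infty,s_0)$, while the equation and the condition on $\omega$ hold for $1<t<M$. By elliptic regularity, $\psi\in C^\infty((1,M);H^2_{\rm loc}(B_{14}))$.

The equation is $P\psi=F$, where $F=\delta\,k*\psi$ is supported in $B_1\times[t_*,M)$. In particular $Q\psi=0$ in $D\times(1,M)$. Lemma~\ref{lem:anal}, on $[2,M-2]$, shows that $\psi$ is analytic with values in $H^1(D')$ on a neighborhood of
\[
I=[t_*-50,\,t_*+10]\,.
\]

Let $v$ solve $Pv=F$ in $B_{14}\times(-\infty,M)$, with $v=0$ on $\partial B_{14}$ and for $t<t_*$. It is smooth in $t$ with values in $H^2$. By finite speed of propagation, $v=0$ for $|x|>11$ and $t\in I$. Hence $u=\psi-v$ solves $Qu=0$ in $B_{14}\times(1,M)$, and it coincides with $\psi$ for $|x|>11$ and $t\in I$.

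Let $\eta\in C_c^\infty(B_{13})$ be equal to $1$ on $B_{12}$, and put $u_n=\eta\,\partial_t^nu$. For $n\geq\nu$, Eq.~(\ref{eq:Q}) gives
\[
P_0u_n=\sum_{j=1}^\nu k_ju_{n-j}-[\Delta,\eta]\partial_t^n\psi\qquad\mbox{in }B_{13}\times I\,.
\]
The commutator is a first order operator supported in $D'$. So (W2) implies, with norms in $L^2(B_{13}\times I)$,
\[
\|u_n\|\leq C\sum_{j=1}^\nu\|u_{n-j}\|+C^{n+1}n!\,.
\]
By induction, $\|u_n\|\leq C_1^{n+1}n!$ for a suitable $C_1$. Thus $u$ is analytic on $I$ with values in $L^2(B_{12})$.

It follows that $v=\psi-u$ is analytic on $I$ with values in $L^2(\{2<|x|<12\})$. Since $v$ vanishes for $t<t_*$, it vanishes on this annulus for every $t\in I$. We have proved that $v(t)$ is supported in $\overline{B_2}$ for all $t\leq t_*+10$.

We can therefore test the equation $Pp=0$ in $B_3\times\R$ with $v(x,t_*+6-t)$. Time reversal changes $P$ into its transpose, so that
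\[
0=\int_{B_3}\big((Pv)*p\big)(x,t_*+6)\dd x=\delta\int_{B_1}(\psi*k*p)(x,t_*+6)\dd x\,.
\]
This is~(\ref{eq:claim}).\qed

\subsection{The second step: the set $\cG$ and the proof of Theorem~\ref{teo:UC}}

The change of variables $(x,t)\mapsto(z+rx,rt)$ replaces the coefficients by
\begin{equation}\label{eq:scale}
ra(z+rx)\,,\qquad r^2b(z+rx)\,,\qquad r^3K(z+rx,rt)\,.
\end{equation}
This is a homeomorphism of each factor of $\cC$, and it preserves polynomials. We define two countable families of exceptional subsets of $\cC$.

\begin{enumerate}
\item Fix $z\in\mathbb{Q}^d$, a rational $r>0$, an admissible ball $\omega$ with rational center, integers $j_0\leq j\leq0$, and $g$ in a countable dense subset of $L^2(B_1\times(j,j+1))$. A triple $(a,b,K)$ is exceptional if the coefficients~(\ref{eq:scale}) admit a solution $\psi$ in $B_{14}\times(0,M)$ such that
\begin{equation}\label{eq:bad}
\|\psi\|_{L^2}\leq1\,,\qquad\Big|\iint\psi g\Big|\geq1\,,
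\end{equation}
and which vanishes for $t<j_0$, on $B_1\times(-\infty,j)$ and on $\omega\times(0,M)$.

\item Fix $x_0\in\mathbb{Q}^d$, positive rationals $r$ and $\tau$, and $g$ in a countable dense subset of $L^2$ of the set~(\ref{eq:cone}). A triple is exceptional if there is a function $\psi$ which satisfies~(\ref{eq:bad}) and the conditions imposed on $\psi$ in Lemma~\ref{lem:causal}.
\end{enumerate}

Each of these sets is closed. Indeed, when the coefficients converge, a subsequence of the corresponding functions $\psi$ converges weakly in $L^2$. Their supports lie in a fixed bounded set, so the equation and all the other conditions pass to the limit.

Let $a$ and $b$ be polynomials. Every nonempty open subset of $C^\infty(\R^{d+1})$ contains a polynomial $K$. By Lemma~\ref{lem:causal}, $(a,b,K)$ belongs to no set of the second family. By Lemma~\ref{lem:relay}, an arbitrarily small perturbation of $K$ takes the triple out of any given set of the first family. So the section over $(a,b)$ of each exceptional set is nowhere dense.

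We define $\cG$ as the complement of the union of the exceptional sets. It is a $G_\delta$ set, and its sections over polynomial pairs are dense by Baire's theorem. Polynomial pairs are dense, so $\cG$ is dense in $\cC$.

Now let $(a,b,K)\in\cG$. If $|\iint\psi g|<1$ for a dense set of functions $g$, then $\psi$ vanishes on their domain. This gives the following two properties.

\begin{enumerate}
\item[(A)] \emph{Let $r>0$ be rational. A solution in $B(x_0,30r)\times(0,Mr)$ which vanishes on $B(x_0,8r)\times(0,Mr)$ vanishes on $B(x_0,16r)\times(-\infty,r)$.}

To see this, let $z\in B(x_0,16r)$ be rational. There is $y\in\mathbb{Q}^d$ with $3\leq|y|\leq11$ and $|z+ry-x_0|<7r$. After rescaling, we have a solution in $B_{14}\times(0,M)$ which vanishes on $B(y,1)\times(0,M)$, and for $t$ less than some integer $j_0\leq 0$. We use the first family successively for $j=j_0,\dots,0$, and we find that it vanishes on $B_1\times(-\infty,1)$. The balls $B(z,r)$ cover $B(x_0,16r)$.

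\item[(B)] \emph{The conclusion of Lemma~\ref{lem:causal} holds for rational $x_0$ and $r$, and for every $\tau>0$.}

This follows from the second family, using rational times which increase to $\tau$.
\end{enumerate}

Let $\psi$ be as in Theorem~\ref{teo:UC}, and let ${\rm dist}_O(x,\omega)<\ell<T$. We take a curve in $O$ from $\omega$ to $x$, of length less than $\ell$. If $r$ is a small rational number, then $Mr<T-\ell$, and there are rational points $x_0,\dots,x_n$ near the curve, with $n\geq1$, such that
\[
B(x_0,8r)\subseteq\omega\,,\qquad B(x_i,30r)\subseteq O\,,\qquad x\in B(x_n,8r)\,,
\]
\[
|x_{i+1}-x_i|<8r\,,\qquad\sum_i|x_{i+1}-x_i|<\ell\,.
\]
Put $\tau_0=T$ and $\tau_{i+1}=\tau_i-|x_{i+1}-x_i|$.

Suppose that $\psi=0$ on $B(x_i,8r)\times(0,\tau_i)$, which is true for $i=0$. By (A), $\psi=0$ on $B(x_i,16r)\times(-\infty,r)$. Consequently $P\psi=0$ in the whole of $B(x_i,16r)\times(-\infty,\tau_i)$. Then (B), with radius $8r$, gives $\psi=0$ on $B(x_{i+1},8r)\times(-\infty,\tau_{i+1})$.

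By induction, $\psi$ vanishes near $x$ for all $t<T-\ell$. This proves Theorem~\ref{teo:UC}.\qed

\subsection{The closure of the reachable set}

We now prove Theorem~\ref{teo:main}. The function $\rho$ is locally Lipschitz in $\Omega$ and $|\nabla\rho|=1$ a.e., so its level sets have measure zero. For smooth controls compactly supported in $\Gamma\times(0,T)$, the solution $w$ has finite energy and vanishes for $t<\rho(x)$. Such controls are dense, hence $R_S(T)\subseteq X_S(T)$.

Conversely, let $\psi$ define a functional which annihilates $R_S(T)$. By Lemma~\ref{lem:dual}, we can apply Theorem~\ref{teo:UC} with $O=O_\Gamma$ and $\omega=\R^d\setminus\overline\Omega$. Since ${\rm dist}_O(x,\omega)\leq\rho(x)$, we get
\[
\psi(x,t)=0\qquad\mbox{for }x\in\Omega_T\,,\quad t<T-\rho(x)\,.
\]
So $\psi(0)$, $\psi'(0)$ and the past of $\psi$ vanish on $\Omega_T$, and the functional annihilates $X_S(T)$. This proves ${\rm cl}\,R_S(T)=X_S(T)$.

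Finally, $\Omega\setminus\Omega_T$ has measure zero if and only if $T\geq L$.\qed

The next corollary says that a control which is switched off at time $L$ can approximate any subsequent motion, rest included.

\begin{Corollary}
Let $d\geq2$, $(a,b,K)\in\cG$, $T\geq L$ and $S>0$. Fix any initial data in $L^2(\Omega)\times H^{-1}(\Omega)$. The solutions produced by the controls supported in $[0,T]$ have restrictions which are dense in $L^2(\Omega\times(T,T+S))$.
\end{Corollary}

\Proof The initial data only translate the set of the triples $(w(T),w'(T),\Phi)$, which therefore remains dense. The motion on $(T,T+S)$ depends continuously on this triple. A given $u\in C_c^\infty(\Omega\times(T,T+S))$ is the motion produced by $(0,0,(Pu)(T+\cdot))$.\qed

\begin{Corollary}
Let $d\geq2$ and $\alpha\in\R$. There is a dense $G_\delta$ subset of $\{N\in C^\infty(\R^{d+1}):N(\cdot,0)=1\}$ for whose elements the following holds. The pairs $(w(T),w'(T))$ reached from rest by Eq.~(\ref{eq:GP}), with Dirichlet controls on $\Gamma$, are dense in $L^2(\Omega)\times H^{-1}(\Omega)$ if and only if $T\geq L$.
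\end{Corollary}

\Proof For each $x$, let $R$ solve $R(t)+\int_0^tN'(t-s)R(s)\dd s=N'(t)$ on $\R$. We differentiate~(\ref{eq:GP}), solve for $\Delta w$ and integrate by parts. We get~(\ref{eq:sys}) with
\[
a=2\alpha+R(0)\,,\qquad b=R'(0)-2\alpha R(0)\,,\qquad K=R''-2\alpha R'\,.
\]
As in~\cite{P14}, this defines the solutions of~(\ref{eq:GP}). The maps $N\mapsto R\in C^\infty(\R^{d+1})$ and $R\mapsto(a,b,K)\in\cC$ are homeomorphisms onto these spaces. We take the inverse image of $\cG$.\qed

\section{The proof of controllability for small inclusions}\label{sec:incl}

In this section $a=b=0$, $K=q(x)h(t)$ with $h$ as in~(\ref{eq:prony}), and the past of $\psi$ is zero.

\subsection{An inclusion which does not radiate has never been excited}

\begin{Lemma}\label{lem:sensor}
Let $B=B_{2r}$, and let $q\geq0$ be continuous on $B$ and zero on the shell $B\setminus B_r$. Let $\psi$ be a finite energy solution in $B\times(0,t_2)$ with zero past. Assume that $\psi$ vanishes on the shell for $t_1<t<t_2$, where $t_1>0$ and $t_2-t_1>8r$. Then $q\psi=0$ in $B\times(0,t_2)$.
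\end{Lemma}

\Proof We first extend $\psi$ to all positive times, and then we use the Laplace transform.

\subparagraph{The extension.}
Consider the system
\[
u''=\Delta u+q\sum c_nz_n\,,\qquad z_n'=u-\mu_nz_n\,.
\]
Its state $(u,u',\{z_n\})$ belongs to the Hilbert space defined by $u\in H^1_0(B)$, $u'\in L^2(B)$ and $\sum c_n\|z_n\|^2_{L^2(B)}<+\infty$. By~(\ref{eq:prony}), the system is a bounded perturbation of $u''=\Delta u$, $z_n'=0$. So it defines a group $e^{t\cA}$.

Let $\cN$ be the closed subspace of the initial states for which $u$ vanishes on the shell for $0\leq t\leq t_2-t_1$. Let $X\in\cN$ and $X_\epsilon=(e^{\epsilon\cA}X-X)/\epsilon$, with $\epsilon>0$ small. By the equations for $z_n$, the $z$ component of $e^{t\cA}X_\epsilon$ has norm at most $C\|X\|$ on $[0,t_2-t_1]$, uniformly in $\epsilon$. The $u$ component vanishes on the shell during a fixed interval of length larger than $8r$. So (W2) gives $\|X_\epsilon\|\leq C\|X\|$.

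Hence $X\in{\rm dom}\,\cA$ and $\|\cA X\|\leq C\|X\|$. Differentiation in time shows that $\cA X\in\cN$. Thus $\cA$ is a bounded operator in $\cN$, and $e^{t\cA}\cN\subseteq\cN$ for every $t$.

The state at time $t_1$ of $u=\psi$, $z_n=e^{-\mu_nt}*\psi$ belongs to $\cN$. So $\psi$ extends to an exponentially bounded solution in $B\times(0,+\infty)$ which vanishes on the shell for all $t\geq t_1$.

\subparagraph{The transform of the kernel becomes a free parameter.}
For $(\lambda,\zeta)\in\C^2$ we define
\[
\cP(\lambda,\zeta)=\lambda^2-\Delta-\zeta q:\ H^1(B)\to H^{-1}(B)\,,\qquad E(\lambda)=\int_0^{t_1}e^{-\lambda t}\psi(t)\dd t\,.
\]
The function $E$ is entire with values in $H^1(B)$. Let $V\subseteq H^1_0(B)$ be the space of the functions which vanish on the shell. Let $\Sigma$ be the set of the pairs $(\lambda,\zeta)$ for which the problem
\begin{equation}\label{eq:U}
\cP(\lambda,\zeta)U=\lambda\psi(0)+\psi'(0)\,,\qquad U-E(\lambda)\in V
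\end{equation}
is solvable. For large ${\rm Re}\,\lambda$, the Laplace transform $\hat\psi(\lambda)$ solves~(\ref{eq:U}) with
\[
\zeta=\hat h(\lambda)=\sum\frac{c_n}{\lambda+\mu_n}\,.
\]

The restriction of $\cP$ to $V$ is injective, by unique continuation for the Laplacian with a bounded potential. Its range is closed, because it is a compact perturbation of $-\Delta|_V$. So the solution of~(\ref{eq:U}) is unique when it exists, and at any given point of $\C^2$ the operator $\cP|_V$ has a bounded left inverse $\Lambda_0$. Near that point, $\Lambda=(\Lambda_0\cP|_V)^{-1}\Lambda_0$ is a holomorphic left inverse. There, $\Sigma$ is the zero set of the holomorphic function
\[
(I-\cP\Lambda)\big(\lambda\psi(0)+\psi'(0)-\cP E\big)\,.
\]

We can now use the identity theorem three times. First, $(\lambda,\hat h(\lambda))\in\Sigma$ for every $\lambda$ outside the closure of $\{-\mu_n\}$. Next, $\hat h$ takes every real value $\zeta$ on each interval $(-\mu_{n+1},-\mu_n)$. So, for real $\zeta$, we have $(\lambda,\zeta)\in\Sigma$ for an infinite bounded set of numbers $\lambda$, hence for all $\lambda$. Finally, for each $\lambda$ we pass from real to complex $\zeta$. Therefore $\Sigma=\C^2$.

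\subparagraph{The conclusion.}
Fix a large real $\lambda$, and let $U(\zeta)$ solve~(\ref{eq:U}). Let $G$ be the inverse of $\lambda^2-\Delta$ in $B$ with Dirichlet conditions. Then $U(\zeta)-U(0)=\zeta GqU(\zeta)$, so that
\[
\big(I-\zeta\sqrt q\,G\sqrt q\big)\sqrt q\,U(\zeta)=\sqrt q\,U(0)\qquad\mbox{for every }\zeta\,.
\]
The operator $\sqrt q\,G\sqrt q$ is compact and selfadjoint in $L^2(B)$. The previous equality shows that $\sqrt q\,U(0)$ is orthogonal to its eigenvectors with nonzero eigenvalue, and so belongs to its kernel. Hence $\langle GqU(0),qU(0)\rangle=0$, and $qU(0)=0$ because $G$ is positive and injective.

Then $U(0)$ solves~(\ref{eq:U}) for every $\zeta$, and $\hat\psi(\lambda)=U(0)$ by uniqueness. So $q\hat\psi(\lambda)=0$ for every large real $\lambda$, which gives $q\psi=0$.\qed

\subsection{The proof of Theorem~\ref{teo:incl}}

Let $\epsilon=(T-L)/8$. We take a finite $\epsilon/2$-net of $\Omega$ for the distance ${\rm dist}_\Omega$. We join each of its points to $\Gamma$ by a curve of length less than $L+\epsilon$, and we cut these curves into arcs of length less than $\epsilon$. After a small perturbation, which is possible because $d\geq2$, we obtain distinct points $x_1,\dots,x_m\in\Omega$ with these properties:
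\begin{itemize}
\item every point of $\Omega$ is at distance less than $\epsilon$, in $\Omega$, from some $x_j$;
\item each $x_j$ has a predecessor $y_j$, which is a point of $\Gamma$ or a point $x_i$ with $i<j$;
\item $y_j$ is joined to $x_j$ by an arc in $\Omega\cup\{y_j\}$, of length $\ell_j<\epsilon$, which contains none of the points $x_k$ except at its ends;
\item the total length of the chain of arcs which leads from $\Gamma$ to $x_j$ is less than $L+\epsilon$.
\end{itemize}
We choose $r$ so small that $8mr<\epsilon$, the balls $B(x_j,3r)$ are disjoint and contained in $\Omega$, and each arc meets only the balls centered at its ends. We define
\[
\tau=T\ \mbox{ on }\Gamma\,,\qquad \tau(x_j)=\tau(y_j)-\ell_j-8r\,.
\]
Then $\tau(x_j)>T-L-2\epsilon=6\epsilon$.

Let $\psi$ define a functional which annihilates the pairs $(w(T),w'(T))$, and extend it by zero as in Lemma~\ref{lem:dual}. We prove by induction on $j$ that
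\begin{equation}\label{eq:ind}
q\psi=0\qquad\mbox{in }B(x_j,r)\times(0,\tau(x_j))\,.
\end{equation}

Let $O_j$ be obtained by removing from $O_\Gamma$ the closed balls of radius $r$ centered at the points $x_k\neq y_j$. If $y_j=x_i$, then~(\ref{eq:ind}) for $i$ shows that the memory term $h*(q\psi)$ vanishes in $B(x_i,r)$ up to the time $\tau(x_i)$. It also shows that $\psi$ vanishes near $x_i$ up to that time, since $q(x_i)>0$. If $y_j\in\Gamma$, we use instead that $\psi=0$ outside $\Omega$.

In both cases, $\psi$ solves the wave equation in $O_j\times(0,\tau(y_j))$, and during this interval it vanishes on an open set whose closure contains $y_j$. Every point of the shell $r<|x-x_j|<2r$ is at distance less than $\ell_j+8r$ from $y_j$ in $O_j$: we follow the arc up to the sphere of radius $2r$, then a great circle, and then a radius. By (W4), $\psi$ vanishes on this shell for
\[
\ell_j+8r<t<\tau(x_j)\,.
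\]
The length of this interval exceeds $4\epsilon>8r$. So Lemma~\ref{lem:sensor} gives~(\ref{eq:ind}).

It follows that $\psi$ solves the wave equation in $\Omega\times(0,6\epsilon)$, and that it vanishes near every $x_j$ during this interval. By (W4), $\psi=0$ in $\Omega\times(\epsilon,5\epsilon)$. Conservation of energy gives $\psi(0)=\psi'(0)=0$.\qed

\section{Dimension one and exact controllability}\label{sec:limits}

\begin{Theorem}
Let $a=b=0$, let $K$ be continuous and let $T<2L$. The pairs $(w(T),w'(T))$ do not fill $L^2(\Omega)\times H^{-1}(\Omega)$. If $d=1$, they are not dense.
\end{Theorem}

\Proof Consider the solutions with zero past and the operator
\[
\Theta_K:\ H^1_0(\Omega)\times L^2(\Omega)\to L^2(\Gamma\times(0,T))\,,\qquad(\psi(0),\psi'(0))\mapsto\gamma_1\psi\,.
\]
The map from the data to $K*\psi\in L^2(\Omega\times(0,T))$ is compact, by Rellich's theorem. So $\Theta_K-\Theta_0$ is compact, by (W1).

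The kernel of $\Theta_0$ has infinite dimension. In fact it contains every wave whose data at time $T/2$ are compactly supported in $\{\rho>T/2\}$. So $\Theta_K$ is not bounded from below, and exact controllability fails by~(\ref{eq:dual}).

If $d=1$, d'Alembert's formula shows that $\Theta_0$ is surjective for $T<2L$, whether $\Gamma$ consists of one endpoint or two. Thus $\Theta_0$ is semi-Fredholm with index $+\infty$. This property is preserved by compact perturbations~\cite[Theorem~IV.5.26]{Kato}, hence $\ker\Theta_K\neq\{0\}$.\qed

\section{Appendix: the proof of Lemma~\ref{lem:anal}}

We use two known facts, for functions with values in a separable Hilbert space.

\subparagraph{The interpolation inequality \cite{LR,LRL}.}
Let $Z\subseteq\R^n$ be bounded, open and connected, and let $Z'\Subset Z$ be open. There exists $\theta\in(0,1)$, which depends only on $Z$ and $Z'$, with the following property. Let $W\in H^2(Z)$ vanish on a unit ball contained in $Z'$, and let $|\Delta W|\leq\Lambda(|W|+|\nabla W|)+|G|$. Then
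\begin{equation}\label{eq:interp}
\|W\|_{H^1(Z')}\leq C_\Lambda\|G\|_{L^2(Z)}^\theta\left(\|W\|_{H^1(Z)}+\|G\|_{L^2(Z)}\right)^{1-\theta}.
\end{equation}

We recall why vector values are allowed and why $\theta$ does not depend on $\Lambda$. One starts from the scalar Carleman estimate
\[
s^3\|e^{s\varphi}v\|^2+s\|e^{s\varphi}\nabla v\|^2\leq C\|e^{s\varphi}\Delta v\|^2\,.
\]
It holds for large $s$ and for $v$ supported in $r/2<|x|<4r$, with $\varphi=e^{-c|x|}$ and $c$ large. We apply it to the components of $W$, multiplied by a cutoff, and we add. The terms which contain $\Lambda$ are absorbed when $s\geq s(\Lambda)$, and we get
\[
\|W\|_{H^1(B_{2r})}\leq Ce^{c_1s}\left(\|W\|_{H^1(B_r)}+\|G\|_{L^2(B_{4r})}\right)+Ce^{-c_2s}\|W\|_{H^1(B_{4r})}\,.
\]
The positive numbers $c_1$ and $c_2$ depend only on the weight. Optimization in $s$ gives a three ball inequality with exponent $c_2/(c_1+c_2)$. Chains of balls in $Z$, of bounded length, then give~(\ref{eq:interp}).

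\subparagraph{The FBI criterion \cite[Chapter~V]{BCH}.}
Let $u$ be continuous on $\R$ with compact support, and let $Y>0$. Suppose that, for some $c>0$ and for both signs,
\begin{equation}\label{eq:FBI}
\Big\|\int e^{-\mu(s-t)^2\pm2i\mu Y(s-t)}u(t)\dd t\Big\|\leq Ce^{-c\mu}
\end{equation}
for all $\mu\geq1$ and all $s$ near $t_0$. Then $u$ is analytic near $t_0$. The usual normalization is obtained by rescaling time by the factor $2Y$. The proof uses only the inversion formula and Cauchy's theorem, so it is the same for vector valued functions.

\subparagraph{The choice of $M_0$.}
Let $D''=\{3/2<|x|<27/2\}$, and let $\theta$ correspond to
\[
Z=D''\times(-2,2)\,,\qquad Z'=D'\times(-1,1)\,.
\]
The set $Z$ is connected because $d\geq2$. We fix $Y>2$ so large that
\begin{equation}\label{eq:Y}
(1-\theta)(Y+2)^2\leq Y^2-1\,,
\end{equation}
and we put $M_0=Y+4$. This number depends only on $d$.

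\subparagraph{A system without memory.}
Let $J$ denote integration in time from $t_1$. Eq.~(\ref{eq:Q}) gives
\[
P_0u=\sum_{j=1}^\nu k_jJ^ju+\pi\,,
\]
where $\pi$ is a polynomial in $t$ with coefficients in $L^2(D'')$. Put $e_n=(t-t_1)^n/n!$ for $n\geq0$, and $e_n=0$ for $n<0$. Applying $J^n$, we get
\[
P_0J^nu=\sum_{j=1}^\nu k_jJ^{n+j}u+\pi_n\,,\qquad\pi_n=J^n\pi+\big(u'(t_1)-au(t_1)\big)e_{n-1}+u(t_1)e_{n-2}\,.
\]
The iterated integrals decay factorially in $n$. So $V=\{J^nu\}_{n\geq0}$ is smooth in $t$ with values in $H^2(D'';l^2)$, and $\Pi=\{\pi_n\}_{n\geq0}$ is entire in $t$ with values in $L^2(D'';l^2)$. They satisfy
\[
V''-\Delta V-aV'-\mathcal{B}(x)V=\Pi\,,
\]
where $(\mathcal{B}V)_n=bV_n+\sum_jk_jV_{n+j}$. The operators $\mathcal{B}(x)$ are uniformly bounded in $l^2$, and $V$ vanishes on the admissible ball.

\subparagraph{The Gaussian transform.}
Let $t_0\in(t_1+M_0,t_2-M_0)$. Let $\chi\in C_c^\infty((t_1,t_2))$ be equal to $1$ for $|t-t_0|\leq Y+3$. For $\mu\geq1$ we define
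\[
W(x,z)=\int e^{-\mu(z-t)^2}\chi(t)V(x,t)\dd t\,.
\]
We consider $z=s+iy$ with $|s-t_0|\leq1$ and $|y|\leq Y+2$. Since $\partial_y=i\partial_z$, we have
\[
-(\partial_y^2+\Delta_x)W+ia\,\partial_yW-\mathcal{B}W=G\,,
\]
where
\[
G=\int e^{-\mu(z-t)^2}\big(\chi\Pi+2\chi'V'+\chi''V-a\chi'V\big)\dd t\,.
\]

We claim that $\|G(\cdot,z)\|_{L^2(D'')}\leq C$, uniformly in $z$ and $\mu$. The modulus of the exponential is $e^{\mu(y^2-(s-t)^2)}$, which is at most $1$ for $|t-s|\geq|y|$. On the remaining interval $[s-|y|,s+|y|]$ we have $\chi=1$, so the integrand is the entire function $e^{-\mu(z-t)^2}\Pi(t)$. We replace this interval by the two segments which join its ends to $z$. On these segments $(z-t)^2$ is purely imaginary, and the claim follows.

For fixed $s$, the norm of $W$ in $H^1(D''\times\{|y|<Y+2\})$ is at most $Ce^{\mu(Y+2)^2}$. We apply~(\ref{eq:interp}) in the variables $(x,y\mp Y)$ and we use~(\ref{eq:Y}). Uniformly for $|s-t_0|\leq1$, we get
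\[
\|W\|_{H^1(D'\times\{|y\mp Y|<1\})}\leq Ce^{(1-\theta)\mu(Y+2)^2}\leq Ce^{\mu(Y^2-1)}\,.
\]
The function $W$ is holomorphic in $z$. So the mean value property on discs of radius $1/2$ gives
\[
e^{-\mu Y^2}\|W(\cdot,s\pm iY)\|_{H^1(D')}\leq Ce^{-\mu}\,,\qquad|s-t_0|\leq1/2\,.
\]
For the component $n=0$, this is condition~(\ref{eq:FBI}) for the function $\chi u$ with values in $H^1(D')$. Hence $u$ is analytic near $t_0$.\qed

\begin{thebibliography}{99}

\bibitem{BLR} C. Bardos, G. Lebeau, J. Rauch: Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. \emph{SIAM J. Control Optim.} {\bf 30} 1024--1065, 1992.

\bibitem{BCH} S. Berhanu, P.D. Cordaro, J. Hounie: \emph{An introduction to involutive structures.} Cambridge University Press, Cambridge, 2008.

\bibitem{BDU} A.L. Bukhgeim, G.V. Dyatlov, G. Uhlmann: Unique continuation for hyperbolic equations with memory. \emph{J. Inverse Ill-Posed Probl.} {\bf 15} 587--598, 2007.

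\bibitem{FYZ} X. Fu, J. Yong, X. Zhang: Controllability and observability of a heat equation with hyperbolic memory kernel. \emph{J. Differential Equations} {\bf 247} 2395--2439, 2009.

\bibitem{Hor} L. H\"ormander: \emph{The analysis of linear partial differential operators I.} Springer, Berlin, 1983.

\bibitem{IP} S. Ivanov, L. Pandolfi: Heat equation with memory: lack of controllability to rest. \emph{J. Math. Anal. Appl.} {\bf 355} 1--11, 2009.

\bibitem{Kato} T. Kato: \emph{Perturbation theory for linear operators.} Springer, Berlin, 1966.

\bibitem{KK} M.A. Kazemi, M.V. Klibanov: Stability estimates for ill-posed Cauchy problems involving hyperbolic equations and inequalities. \emph{Appl. Anal.} {\bf 50} 93--102, 1993.

\bibitem{Kim} J.U. Kim: Control of a second-order integro-differential equation. \emph{SIAM J. Control Optim.} {\bf 31} 101--110, 1993.

\bibitem{LL} C. Laurent, M. L\'eautaud: Lectures on unique continuation for waves. arXiv:2307.02155, 2023.

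\bibitem{LR} G. Lebeau, L. Robbiano: Contr\^ole exact de l'\'equation de la chaleur. \emph{Comm. Partial Differential Equations} {\bf 20} 335--356, 1995.

\bibitem{LRL} J. Le Rousseau, G. Lebeau: On Carleman estimates for elliptic and parabolic operators. Applications to unique continuation and control of parabolic equations. \emph{ESAIM Control Optim. Calc. Var.} {\bf 18} 712--747, 2012.

\bibitem{Lions} J.-L. Lions: \emph{Contr\^olabilit\'e exacte, perturbations et stabilisation de syst\`emes distribu\'es.} Vol.~1, Masson, Paris, 1988.

\bibitem{LZZ} Q. L\"u, X. Zhang, E. Zuazua: Null controllability for wave equations with memory. \emph{J. Math. Pures Appl.} {\bf 108} 500--531, 2017.

\bibitem{P05} L. Pandolfi: The controllability of the Gurtin-Pipkin equation: a cosine operator approach. \emph{Appl. Math. Optim.} {\bf 52} 143--165, 2005 (correction: {\bf 64} 467--468, 2011).

\bibitem{P14} L. Pandolfi: Cosine operator and controllability of the wave equation with memory revisited. arXiv:1407.3706, 2014.

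\bibitem{P15} L. Pandolfi: Sharp control time for viscoelastic bodies. \emph{J. Integral Equations Appl.} {\bf 27} 103--136, 2015.

\bibitem{Rob} L. Robbiano: Th\'eor\`eme d'unicit\'e adapt\'e au contr\^ole des solutions des probl\`emes hyperboliques. \emph{Comm. Partial Differential Equations} {\bf 16} 789--800, 1991.

\bibitem{Zhang} X. Zhang: Explicit observability inequalities for the wave equation with lower order terms by means of Carleman inequalities. \emph{SIAM J. Control Optim.} {\bf 39} 812--834, 2000.

\end{thebibliography}
\end{document}
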